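# Interior regularity of degenerate complex Monge–Ampère equations in B-regular domains: $C^{1,1}$ estimates in $\mathbb C^2$ and Hölder estimates in $\mathbb C^n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Dirichlet problem $\det(u_{j\bar k})=f^n$, $u=g$, with $f\ge0$, in a B-regular domain, that is, a domain in which the problem is solvable for all continuous data. Neither a strict barrier nor a finite type condition is assumed. For domains in $\mathbb C^2$ with $C^\infty$ boundary and $k=0,1$, we prove that $u$ is locally $C^{k,1}$ when $f$ and $g$ are globally $C^{k,1}$. In every dimension, for domains with $C^1$ boundary and $0<\alpha<1$, we prove that $u$ is locally $C^{0,\alpha}$ when $f$ and $g$ are globally $C^{0,\alpha}$. The first result uses quasiderivatives, which we construct by duality from a Hopf lemma for conformal martingales.

## 1. Introduction

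This paper deals with interior regularity for the problem
$$
u\in PSH(D)\cap C(\bar D),\qquad \det(u_{j\bar k})=f^n\ \text{ in }D,\qquad u=g\ \text{ on }\partial D, \tag{MA}
$$
where $D\subset\mathbb C^n$ is a bounded domain, $n\ge2$ and $f\ge0$. This is a Bellman equation with constant coefficients. It belongs to Gaveau's control problem [Ga] of minimizing
$$
E\Big[g(z_\tau)-n\int_0^\tau f(z_t)|\det\sigma_t|^{2/n}dt\Big],\qquad dz_t=\sigma_t\,dB_t,
$$
where $B$ is a complex Wiener process and $\tau$ is the exit time from $D$.

Bedford and Taylor [BT] proved that $C^{1,1}$ data give a locally $C^{1,1}$ solution in the ball. Zhou [Z1, Z2], building on Krylov's work [K2], extended this to strictly pseudoconvex domains. For regularity up to the boundary in such domains, see [CKNS, K1]. Zhou's method needs a defining function $\psi$ with $L^\alpha\psi\le-1$ for every control $\alpha$. For (MA), this barrier condition is strict pseudoconvexity.

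The problem is solvable in a much larger class, the B-regular domains of Sibony [S]. There the known results mostly concern the modulus of continuity on $\bar D$. It is of Hölder type, with an exponent depending on the type, in domains of finite type [Co, Li], and weaker otherwise [HK, Ba]. Such a loss at the boundary is unavoidable. In $\{|z^1|^{2m}+|z^2|^2<1\}$, the data $f=0$, $g=-|z^1|^2$ give $u=-(1-|z^2|^2)^{1/m}$. Bharali and Masanta [BM] show that global $C^{1,1}$ regularity fails for suitable smooth data in every weakly pseudoconvex B-regular domain with $C^2$ boundary. In the interior, Błocki [B2] obtained smoothness in convex domains for nondegenerate equations with zero boundary data.

We show that, in the following cases, the loss at the boundary does not reach the interior. Let $D$ be B-regular.

- If $n=2$, $\partial D$ is $C^\infty$ and $f,g\in C^{1,1}$, then $u\in C^{1,1}_{loc}(D)$. The same holds with $C^{0,1}$ or $C^{1,\alpha}$ in place of $C^{1,1}$.
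- If $n$ is arbitrary, $\partial D$ is $C^1$ and $f,g\in C^{0,\alpha}$ with $0<\alpha<1$, then $u\in C^{0,\alpha}_{loc}(D)$.

Thus, among smoothly bounded domains in $\mathbb C^2$, the Bedford–Taylor theorem holds whenever the Dirichlet problem is solvable for continuous data. We do not prove the corresponding statement for $n\ge3$.

The theorems are stated in Section 2, and Section 3 describes the proofs.

We write $p\cdot\sigma=\sum p_j\sigma^j$, and $\psi_z$ for the complex gradient. As in [Z1], $\psi_{(\xi)}$ and $\psi_{(\xi)(\xi)}$ are real directional derivatives. When a vector $V$ is understood, $\partial\Theta$, $\bar\partial\Theta$ and $\partial\bar\partial\Theta$ denote the derivatives of $\lambda\mapsto\Theta(\cdot+\lambda V)$ at $0\in\mathbb C$. The $z$-component of $V$ is called $\sigma$. Discs are denoted by $\Delta(x,r)$ and $\Delta_r=\Delta(0,r)$, and $E_t$ is conditional expectation at time $t$. The positive constants $C$ and $c$ may change from line to line.

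## 2. Statement of main theorems

**Assumption 2.1.** The bounded domain $D$ is B-regular: every continuous function on $\partial D$ extends to an element of $PSH(D)\cap C(\bar D)$.

This holds if and only if (MA) has a solution, in the sense of [BT], for all continuous $g$ and $f\ge0$; see [S, B1]. For smooth pseudoconvex domains it is Catlin's property (P) [Ca, S].

**Theorem 2.1.** *Let $D\subset\mathbb C^n$ satisfy Assumption 2.1 and have $C^1$ boundary. Let $0<\alpha<1$, $0\le f\in C^{0,\alpha}(\bar D)$ and $g\in C^{0,\alpha}(\partial D)$. Then, for each compact $K\subset D$, the solution of (MA) satisfies*
$$
|u|_{0,\alpha,K}\le N(D,K,\alpha)\,\big(|f|_{0,\alpha,D}+|g|_{0,\alpha,\partial D}\big).
$$

**Theorem 2.2.** *Let $D\subset\mathbb C^2$ satisfy Assumption 2.1 and have $C^\infty$ boundary. Let $k\in\{0,1\}$, $0\le f\in C^{k,1}(\bar D)$ and $g\in C^{k,1}(\partial D)$. Then, for each compact $K\subset D$, the solution of (MA) satisfies*
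$$
|u|_{k,1,K}\le N(D,K)\,\big(|f|_{k,1,D}+|g|_{k,1,\partial D}\big). \tag{2.1}
$$
*If instead $f\ge0$ and $g$ are $C^{1,\alpha}$ with $0<\alpha<1$, then $u\in C^{1,\alpha}_{loc}(D)$.*

**Remark 2.1.** The solutions $|z^1|^s$ show that $u$ need not be more regular than $g$. Smooth data do not give $u\in C^2$, as the well-known example $(\max\{|z^1|^2-\frac12,|z^2|^2-\frac12,0\})^2$ in the ball shows. If $k=1$ in Theorem 2.2, then $u$ is smooth on every open set where $f$ is smooth and positive, by [BD]. The constant in (2.1) comes from a compactness argument and is not explicit.

We use four known facts.

- **(F1)** The comparison principle holds [BT]. In particular, two solutions in a bounded open set $G$ satisfy $|u_1-u_2|\le\sup_{\partial G}|u_1-u_2|+C\sup|f_1-f_2|$.
- **(F2)** A continuous function is a subsolution in the sense of [BT] if and only if it is a viscosity subsolution [EGZ].
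- **(F3)** If $\partial D$ is $C^1$, each element of $PSH(D)\cap C(\bar D)$ is a uniform limit of smooth functions that are plurisubharmonic near $\bar D$ [FW].
- **(F4)** In a smooth strictly pseudoconvex domain, smooth data with $f>0$ on the closure give a solution smooth up to the boundary [CKNS].

## 3. Outline and strategy of the proofs

Theorem 2.1 is proved in Section 4. Near the boundary, $u$ is almost monotone in a cone of directions that is nearly a half-space. The Phragmén–Lindelöf principle on complex lines then controls the remaining directions.

For Theorem 2.2 we perturb a nearly optimal process so that its exit point moves tangentially to the boundary, to second order. In [Z1] the perturbations, called quasiderivatives, are given by feedback formulas and estimated with the barrier. Here we regard tangency as a linear equation and solve it by duality.

The obstruction to solving it is a conformal martingale $(z_t,p_t)$ with $p\cdot dz=0$ that starts over $D$ and ends in the conormal bundle of $\partial D$. It is a martingale analogue of a stationary disc with its dual map [Le]. For a smooth analytic disc, these conditions would contradict the Hopf lemma. The main task is to exclude such martingales.

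Section 5 gives an estimate in a boundary layer. Section 6 shows that the largest analytic disc in $D$ tangent to the process can be made to shrink at a power rate. In Section 7 this is played against the flatness of the boundary at points of infinite type. Points of finite type are handled there by an inscribed strictly pseudoconvex domain. Section 8 constructs the quasiderivatives, and Section 9 completes the proof.

## 4. Proof of Theorem 2.1

We first recall the weights provided by Assumption 2.1.

**Lemma 4.1.** *For each $M>0$ there are a plurisubharmonic $\chi\in C^\infty(\bar D)$ with $0\le\chi\le1$ and a compact $K\subset D$ such that*
$$
\partial\bar\partial\chi\ge M|\sigma|^2+|\partial\chi|^2\quad\text{on }\bar D\setminus K. \tag{4.1}
$$

*Proof.* By (F3) there is a smooth plurisubharmonic $v$ with $|v+3M|z|^2|\le1/4$ on $\partial D$. Put $\chi=\exp(v+3M|z|^2-1/2)$. Then $\chi\le1$ by the maximum principle, $\chi\ge1/3$ near $\partial D$, and $\partial\bar\partial\chi\ge3M\chi|\sigma|^2+|\partial\chi|^2/\chi$. ∎

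*Proof of Theorem 2.1.* By homogeneity, assume that the norms of $f$ and $g$ are at most $1$. Let $\mathbf n$ be the inner unit normal and $(\cdot,\cdot)$ the real scalar product. Fix $\varepsilon>0$ with $\alpha(\pi/2+\arcsin8\varepsilon)<\pi/2$. For a compact $K\subset D$, put
$$
\mu_K(h)=\sup\{|u(z+x)-u(z)|:z\in K,\ |x|\le h\}.
$$

*Step 1: almost monotonicity.* Let $a\in\partial D$, and let $e$ be a unit vector with $(e,\mathbf n(a))\ge2\varepsilon$. Interpolating between $e$ and a fixed inward field gives a smooth field $V$ with
$$
|V|\le1,\qquad V=e\ \text{ in }B(a,r_0),\qquad (V,\mathbf n)\ge\varepsilon\ \text{ on }\partial D.
$$
The radius $r_0$ and the $C^2$ bound of $V$ do not depend on $a$ or $e$. Take $\chi$ and $K$ from Lemma 4.1, let $R=\varepsilon e^\chi/6$, and define
$$
\tilde u(z)=\max\{u(z+h\xi):|\xi-V(z)|\le R(z)\},\qquad z\in\bar D.
$$
For small $h>0$, all these points $z+h\xi$ lie in $D$.

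We claim that, for large $M$, these balls have the following property, familiar from analytic multifunctions [Sl]. If $z_0\in D\setminus K$ and $|\xi_0-V(z_0)|\le R(z_0)$, there is a holomorphic $\xi(z)$ near $z_0$ with
$$
\xi(z_0)=\xi_0,\qquad |\xi-V|\le R,\qquad |\xi_z(z_0)|\le C.
$$

If the inequality at $z_0$ is strict, take $\xi$ constant. Otherwise set $e_0=\xi_0-V(z_0)$, $x=z-z_0$ and
$$
\xi=V(z_0)+V_z(z_0)x+e^{\ell(x)}e_0,
$$
where $\ell=\ell_1+\ell_2$ is the sum of a linear and a quadratic holomorphic form. With $\tilde V=V-V(z_0)-V_z(z_0)x$, we have
$$
\log|\xi-V|=\operatorname{Re}\ell+\log|e_0-e^{-\ell}\tilde V|.
$$
At $x=0$, the gradient of the last term is bounded and independent of $\ell$. Its second derivatives do not involve $\ell_2$, and its Levi form is at most $C|\sigma|^2+C|\sigma||\ell_1(\sigma)|$.

Choose $\ell_1$ and then $\ell_2$ to cancel the linear and the pluriharmonic quadratic terms of $\log(|\xi-V|/R)$. The remaining Levi form is at most
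$$
C|\sigma|^2+C|\sigma||\partial\chi|-\partial\bar\partial\chi,
$$
with $C$ independent of $M$. This is negative definite for large $M$, which proves the claim.

Thus at each $z_0\in D\setminus K$ the function $\tilde u$ is touched from below by some $u(z+h\xi(z))$. The Jacobian determinant of $z+h\xi(z)$ at $z_0$ is $1+O(h)$. By (F2) and Minkowski's determinant inequality, $\tilde u+Ch^\alpha|z|^2$ is a subsolution in $D\setminus K$.

On $\partial K$ we have $\tilde u\le u+\mu_K(2h)$. On $\partial D$ we have $\tilde u\le g+Ch^\alpha$, because $u$ lies below the harmonic extension of $g$, which is $C^{0,\alpha}$ in a $C^1$ domain. Choose $v\in PSH(D)\cap C(\bar D)$ with $v=0$ on $\partial D$, $v<0$ in $D$ and $v\le-1$ on $K$. Adding $\mu_K(2h)v$ to the subsolution and using (F1), we get
$$
u(z+he)-u(z)\le Ch^\alpha+|v(z)|\,\mu_K(2h),\qquad z\in (D\cap B(a,r_0))\setminus K. \tag{4.2}
$$

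*Step 2: all directions.* Let $K'=\{v\le-\eta\}$ with $\eta$ small. For sufficiently small $h_1=h_1(\eta)$ and any $\delta>0$, put
$$
M_\delta=\sup_{h\le h_1}\mu_{K'}(h)(h+\delta)^{-\alpha}<\infty.
$$
Fix a point of $\partial K'$ and a nearest point $a\in\partial D$. All $z$ within $10h_1$ of the first point lie in $(D\cap B(a,r_0))\setminus K$ and satisfy $|v(z)|\le2\eta$.

For such $z$, let $e$ be a unit vector whose Hermitian product with $\mathbf n(a)$ has modulus at least $1/4$. Consider the subharmonic function $u(z+\lambda e)-u(z)$ for $|\lambda|\le h_1/2$. By (4.2), it is at most $(C+4\eta M_\delta)(|\lambda|+\delta)^\alpha$ outside a sector of half-opening $\pi/2+\arcsin8\varepsilon$. In that sector, a branch of $\operatorname{Re}(e^{i\theta}\lambda)^\alpha$ is at least $c_\alpha|\lambda|^\alpha$. Since $u$ is bounded, the maximum principle gives
$$
u(z+\lambda e)-u(z)\le(C_\eta+C_\alpha\eta M_\delta)(|\lambda|+\delta)^\alpha.
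$$

Every vector $x$ is the sum of $x+2|x|\mathbf n(a)$ and $-2|x|\mathbf n(a)$, and both have admissible directions. So the same bound holds for $|u(z+x)-u(z)|$ when $z\in\partial K'$. Applying (F1) to $u$ and $u(\cdot+x)$ in $K'$ yields
$$
M_\delta\le C_\eta+C_\alpha\eta M_\delta.
$$
Take $\eta$ small, absorb the last term, and let $\delta\downarrow0$. The sets $K'$ exhaust $D$, so the theorem follows. ∎

## 5. Conformal martingales and a boundary layer estimate

From now on $D$ is as in Theorem 2.2. By pseudoconvexity, every smooth defining function that is positive in $D$ satisfies
$$
\partial\bar\partial\psi\le C\psi|\sigma|^2+C|\sigma||\partial\psi|. \tag{5.1}
$$
We fix such a $\psi$ for which *$-\psi^{3/4}$ is strictly plurisubharmonic in $D$*, following [DF, S]. To obtain it, start from any $\psi_0$. By (5.1),
$$
-\partial\bar\partial\log\psi_0\ge\tfrac78|\partial\log\psi_0|^2-C|\sigma|^2.
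$$
Then $\psi_1=\psi_0e^{-\chi/8}$, with $M$ large in (4.1), satisfies $-\partial\bar\partial\log\psi_1>\frac34|\partial\log\psi_1|^2$ near $\partial D$. Let $-\psi^{3/4}$ be a regularized maximum of $-\psi_1^{3/4}$ and $\varepsilon(|z|^2-C)$, with $\varepsilon$ small.

A *conformal martingale* [GS] is a continuous local martingale $X$ in $\mathbb C^m$ with $\langle X^j,X^k\rangle=0$ for all $j,k$. We write $\langle X\rangle=\sum\langle X^j,\bar X^j\rangle$. Each component is a time-changed planar Wiener process.

Let $z$ be a conformal martingale in $\bar D$. By (F3), $v(z_t)$ is a submartingale for every $v\in PSH(D)\cap C(\bar D)$. Itô's formula for $|z|^2$ and for $\chi$ gives, at every stopping time $T$,
$$
E_T\int_T^\infty d\langle z\rangle\le C,\qquad E_T\int_T^\infty\mathbf 1_{z\notin K}\,d\langle z\rangle\le 1/M.
$$
In particular, all moments of $\langle z\rangle_\infty$ are bounded. For an adapted $Y\ge0$, take $T=\inf\{t:Y_t>s\}$ and integrate in $s$. This gives
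$$
E\int Y\,d\langle z\rangle\le CE\sup Y,\qquad E\int\mathbf 1_{z\notin K}Y\,d\langle z\rangle\le M^{-1}E\sup Y. \tag{5.2}
$$

Let $\nu$ be a smooth field with $|\nu|\le1$ and $\nu=\psi_z/|\psi_z|$ near $\partial D$. Put
$$
d(z,p)^2=|p|^2-(\operatorname{Re}p\cdot\bar\nu(z))^2.
$$
Near $\partial D$, $d(z,p)$ is the distance from $p$ to the real line $\mathbb R\nu(z)$.

**Lemma 5.1.** *Let $1<q\le2$ and $0<\theta\le(q-1)/4$. There are $C$ and a compact $K\subset D$ such that every conformal martingale $(z,p)$ in $\bar D\times\mathbb C^2$ with $E\sup|p|^q<\infty$ satisfies*
$$
E\big[d(z_0,p_0)^q-\theta|p_0|^q\big]+\tfrac\theta4E|p_\infty|^q\le E\,d(z_\infty,p_\infty)^q+CE\sup_t\mathbf 1_K(z_t)|p_t|^q.
$$

*Proof.* We imitate P. Stein's proof of the M. Riesz inequality. Let $\varepsilon^q=\theta/2$ and
$$
\mathcal N^2=d^2+\varepsilon^2(|p|^2-d^2),\qquad \Psi=\mathcal N^q-\theta|p|^q.
$$
Then $d^q-\theta|p|^q\le\Psi\le d^q-\frac\theta2|p|^q$.

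For fixed $z$, $\mathcal N$ is a Euclidean norm on $\mathbb R^4$ with $\mathcal N(p)\le|p|$ and $\mathcal N(\dot p)^2+\mathcal N(i\dot p)^2\ge|\dot p|^2$. Hence the Levi form of $\mathcal N^q$ in $p$ is at least $\frac14q(q-1)|p|^{q-2}|\dot p|^2$. That of $\theta|p|^q$ is at most half of this. Using homogeneity to absorb the mixed terms, we find
$$
\partial\bar\partial\Psi\ge-C|p|^q|\sigma|^2\qquad(p\ne0).
$$

After adding a small generic constant to $p$, which is removed in the limit, we may assume that $p$ never vanishes. Itô's formula gives
$$
E\Psi(z_0,p_0)\le E\Psi(z_\infty,p_\infty)+CE\int|p|^qd\langle z\rangle.
$$
By (5.2) and Doob's inequality, the last term is at most $CE\sup\mathbf 1_K|p|^q+CM^{-1}E|p_\infty|^q$. Take $M$ large. ∎

## 6. Analytic discs along a contact martingale

A *contact martingale* is a conformal martingale $(z,p)$, continuous on $[0,\tau]$ with $0<\tau\le\infty$, such that
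$$
p_t\ne0\ \ (t\le\tau),\qquad z_t\in D\ \ (t<\tau),\qquad z_\tau\in\partial D,\qquad \int p\cdot dz=0.
$$
We realize it on path space, so results for deterministic initial data apply conditionally at stopping times.

Cover $\partial D$ by finitely many balls $U''\Subset U'\Subset U$, where the smallest balls already cover. Choose them so that, in suitable unitary coordinates $z=(\zeta,w)$,
$$
|\psi_w|\ge c,\qquad |\pi^0|\le1/4\quad\text{in }U,\qquad\text{where }\pi^0=-\psi_\zeta/\psi_w.
$$
With $\pi=-p_1/p_2$, the contact condition reads $dw=\pi\,d\zeta$. We call $J=(\zeta,w,\pi)$ a *jet*.

An *$r$-graph* for $J$ is a holomorphic function $\varphi$ on $\Delta(\zeta,r)$ whose graph lies in $\bar D$ and which satisfies
$$
\varphi(\zeta)=w,\qquad\varphi'(\zeta)=\pi,\qquad|\varphi'|\le1.
$$
By Montel's theorem, the jets having an $r$-graph form a closed set, and the graph can be chosen as a Borel function of the jet.

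Put $v=\psi(\cdot,\varphi)$. The *height* $\omega$ of the graph is the mean of $v$ over $\Delta(\zeta,r/4)$. The function $v$ is Lipschitz, and $v^{3/4}$ is nonnegative and superharmonic. The Lipschitz bound and the weak Harnack inequality in the plane give
$$
c\,r^{-1}\|v\|_{L^2(\Delta(\zeta,3r/4))}\le\omega\le C\inf_{\Delta(\zeta,3r/4)}v,\qquad c\,\psi(z)^3\le\omega\le C\psi(z). \tag{6.1}
$$
For graphs in $U$ we also have
$$
|\varphi'|\le1/2\ \text{ on }\Delta(\zeta,r/2)\quad\text{if $r$ and $\omega/r$ are small}. \tag{6.2}
$$
Indeed, any limit $\Phi$ of $(\varphi(\zeta+rx)-w)/r$ as $r,\omega/r\to0$ satisfies $\operatorname{Re}(\psi_\zeta x+\psi_w\Phi)=0$. Hence $\Phi'=\pi^0$.

**Lemma 6.1.** *Let $\varphi_1,\varphi_2$ be holomorphic in $\Delta=\Delta(x,r/4)$, with graphs in a ball of small radius $\varepsilon$ in $U$. Let $\gamma$ be the value of $2\psi_w$ at the centre of the ball. Put $v_i=\psi(\cdot,\varphi_i)$ and $b=\varphi_2-\varphi_1$, and let $\|\cdot\|$ be the normalized $L^2(\Delta)$ norm. Then*
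$$
|v_2-v_1-\operatorname{Re}\gamma b|\le C\varepsilon|b|, \tag{6.3}
$$
$$
r|b'(x)|+\|b-b(x)\|\le C\big(\|v_1\|+\|v_2\|+\varepsilon|b(x)|\big). \tag{6.4}
$$
*If $\varphi_2$ is an $r$-graph centred at $x$ of height $\omega_2$, and $S=\|v_1\|+|b(x)|$, then*
$$
r|b'(x)|\le CS,\qquad \big|\omega_2-\operatorname{mean}_\Delta v_1-\operatorname{Re}\gamma b(x)\big|\le C\varepsilon S. \tag{6.5}
$$

*Proof.* Inequality (6.3) is the mean value theorem. For holomorphic $b$ we have $r|b'(x)|\le C\|b-b(x)\|\le C\|\operatorname{Re}\gamma b\|$. Insert (6.3) and absorb $C\varepsilon\|b-b(x)\|$ to get (6.4).

Now average (6.3), using (6.4) and $\|v_2\|\le C\omega_2$. This bounds the second expression in (6.5) by $C\varepsilon(S+\omega_2)$. Hence $\omega_2\le CS$, and (6.5) follows. ∎

The next lemma is the central step. Its constant does not depend on any order of vanishing of the Levi form.

**Lemma 6.2.** *There is $c_0>0$ with the following property. Let $r\le c_0$, and let a contact martingale start at a jet $J_0$ over $U'$. Suppose that $J_0$ has an $r$-graph of height $\omega_0\le r^2$ and has no $4r$-graph. Then there is a stopping time $T$ such that, with probability at least $c_0$:*

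- *$T<\tau$ and $|z_T-z_0|\le r/c_0$;*
- *$J_T$ has no $2r$-graph;*
- *$J_T$ has an $r/2$-graph of height between $c_0\omega_0$ and $\omega_0/c_0$.*

*Proof.* Let $T=\tau\wedge\inf\{t:J_t\text{ has no $r$-graph}\}$. The process $x_t=(\zeta_t-\zeta_0)/r$ is a planar Wiener process run with the clock $\langle x\rangle_t$.

*Step 1: the height changes at a bounded rate.* Fix a large integer $A$, and fix $\delta>0$ with $1/\delta$ an integer. Let
$$
t_i=T\wedge\inf\{t:\langle x\rangle_t=i\delta\},\qquad i\le A/\delta.
$$
Choose an $r$-graph $\varphi_i$ for $J_{t_i}$, of height $\omega_i$, with $\varphi_0$ the given one. For $t\in[t_i,t_{i+1}]$, consider the inequalities
$$
|x_t-x_{t_i}|\le1/16,\qquad |w_t-\varphi_i(\zeta_t)|\le\eta\,\omega_i, \tag{6.6}
$$
where $\eta$ is a small fixed constant. While they hold, (6.1) and (6.5) give $r|\pi_t-\varphi_i'(\zeta_t)|\le C\omega_i$. Moreover,
$$
d\big(w_t-\varphi_i(\zeta_t)\big)=r\big(\pi_t-\varphi_i'(\zeta_t)\big)dx_t.
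$$
By the Burkholder inequality for fourth moments, (6.6) persists up to $t_{i+1}$ with conditional probability at least $1-C\delta^2$. When it does, (6.1) and (6.5) give $\omega_i/C\le\omega_{i+1}\le C\omega_i$.

Thus, with probability at least $1-CA\delta$, these bounds hold for all $i<A/\delta$. Here $r$ is taken small in terms of $A$ and $\delta$, so that $\omega_i\le r$ and all the graphs stay in $U$. On this event $\psi(z_{t_i})\ge\omega_i/C>0$, so $t_i<\tau$.

*Step 2: a reduction.* It suffices to find $A$ and $c_1>0$ such that
$$
P(\langle x\rangle_T<A)\ge c_1\quad\text{for all small }r. \tag{6.7}
$$
Indeed, choose $\delta$ with $CA\delta\le c_1/2$. With probability at least $c_1/2$ we then have $T<\tau$, $|z_T-z_0|\le Cr$, and an $r$-graph for $J_T$ of height comparable to $\omega_0$. Its restriction is the required $r/2$-graph.

If $J_T$ had a $2r$-graph, that graph would satisfy $v>0$ and, by (6.2) and the maximum principle, $|\varphi'|<1$. All nearby jets would then have $r$-graphs, contrary to the definition of $T$.

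Suppose that (6.7) fails. Then there is a sequence of martingales as in the lemma with $r\to0$ and $\langle x\rangle_T\to\infty$ in probability. We shall construct a $4r$-graph for $J_0$. From here on, functions of $\zeta$ are regarded as functions of $x$, primes denote $x$-derivatives, and $o(1)$ refers to this sequence. We fix a large absolute constant $\varrho$, on which $C$ may depend.

*Step 3: gluing.* With positive probability, a planar Wiener process stays in $\Delta_\varrho$ up to time $1$ and passes within $1/16$ of every point of $\bar\Delta_\varrho$. Take $\delta$ small and fixed in Step 1. Far along the sequence, some sample path has this property and also satisfies (6.6).

This path provides a bounded number of graphs $\varphi_i$ of heights at most $C\omega_0$. Their centres $x_i\in\Delta_\varrho$ form a $1/8$-net of $\bar\Delta_\varrho$, and
$$
|\varphi_{i+1}-\varphi_i|(x_{i+1})\le C\omega_0. \tag{6.8}
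$$
Let $G_i=\Delta(x_i,1/2)\cap\Delta_\varrho$, and put
$$
\mathfrak m=\max_{i,k}\sup_{G_i\cap G_k}|\varphi_i-\varphi_k|,\qquad S=\omega_0+r\mathfrak m.
$$
By (6.4), $|\varphi_i'-\varphi_k'|\le CS$ on $G_i\cap G_k$.

Patch the functions $\varphi_i'$ with a partition of unity, and subtract the Cauchy transform of the $\bar\partial$-derivative of the result. This gives a holomorphic function on $\Delta_\varrho$ within $CS$ of $\varphi_i'$ on $G_i$. Let $\varphi$ be its primitive with $\varphi(0)=w_0$. By (6.8) and induction on $i$, we have $|\varphi-\varphi_i|\le CS$ on $G_i$. Hence $\mathfrak m\le C(\omega_0+r\mathfrak m)$, and for small $r$,
$$
|\varphi-\varphi_i|\le C\omega_0\quad\text{on }G_i. \tag{6.9}
$$

Put $v=\psi(\cdot,\varphi)/\omega_0$ and $v_i=\psi(\cdot,\varphi_i)/\omega_0$. By (6.3), on $G_i$ the function $v-v_i$ is uniformly within $o(1)$ of a bounded harmonic function.

The superharmonic functions $v_i^{3/4}$ are precompact in $L^s_{loc}$ for all $s<\infty$, and their gradients are bounded in $L^{3/2}_{loc}$. By (5.1), $\Delta v_i\le Cr(v_i+|\nabla v_i|)$, and the right side tends to zero in $L^1_{loc}$. So, along a subsequence, $v$ converges in $L^2_{loc}(\Delta_\varrho)$ to a superharmonic function $v_\infty$. Hartogs' lemma, applied to the $v_i^{3/4}$, shows that for continuous $H$,
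$$
v_\infty\ge H\ \text{ in }\Delta_{100}\quad\Longrightarrow\quad v\ge H-o(1)\ \text{ uniformly in }\Delta_4. \tag{6.10}
$$

*Step 4: $v_\infty$ is almost harmonic.* Let $V(x)$ be the mean of $v_\infty$ over $\Delta(x,1/4)$. It is continuous and superharmonic. With $\gamma=2\psi_w(z_0)$, put
$$
X_t=\gamma\,\frac{w_t-\varphi(x_t)}{\omega_0},\qquad X_t'=\gamma\,\frac{r\pi_t-\varphi'(x_t)}{\omega_0}.
$$
These are conformal martingales with $X_0=0$ and $dX=X'dx$. Let $\vartheta$ be the minimum of $T$, the first time that $|X|=r^{-1/2}$, and the exit time of $x$ from $\Delta_{\varrho-1}$. Then (6.5) gives $V(0)=1$ and, for $t\le\vartheta$,
$$
|X'_t|\le C(1+|X_t|),\qquad V(x_t)+\operatorname{Re}X_t\ge-o(1). \tag{6.11}
$$
By the first inequality, $\log(2+|X|^2)$ has bounded Itô coefficients with respect to the clock $\langle x\rangle$. Therefore
$$
E\sup_{t\le\vartheta}\log^2(2+|X_t|^2)\le C. \tag{6.12}
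$$
Since $\langle x\rangle_T\to\infty$ in probability, it follows that $|x_\vartheta|=\varrho-1$ with probability tending to $1$.

As $EX_\vartheta=0$, (6.11) shows that the mean of $V$ over the circle $|x|=\varrho-1$ is nonnegative. By Jensen's formula, the Riesz mass of $v_\infty$ in $\Delta_{100}$ is at most an absolute constant times $1/\log\varrho$.

In $\Delta_{100}$, write $v_\infty$ as a Green potential plus $\operatorname{Re}\Theta$, with $\Theta$ holomorphic. If $\varrho$ was chosen large enough, then
$$
v_\infty\ge\operatorname{Re}\Theta,\qquad 0\le V-\operatorname{Re}\Theta\le1/4\ \text{ in }\Delta_{99}.
$$
In particular, $3/4\le\operatorname{Re}\Theta(0)\le1$.

*Step 5: the slope is small.* We use Ahlfors' proof of the Schwarz lemma [A]. Put
$$
Y=X+\Theta(x)+1,\qquad Y'=X'+\Theta'(x).
$$
Up to $\vartheta$, and while $|x|<99$, we have $\operatorname{Re}Y\ge1/2$ by (6.11). Suppose $Y_0'\ne0$, and let
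$$
\lambda=\frac{|Y'|}{2\operatorname{Re}Y},\qquad\lambda_*=\frac{99}{99^2-|x|^2}.
$$
The drift of $\log(\lambda/\lambda_*)$ is $(\lambda^2-\lambda_*^2)\,d\langle x\rangle$. So its positive part is a submartingale, which tends to $0$ as $|x|\to99$.

The event that $\vartheta$ comes first has probability $o(1)$. By (6.11) and (6.12), it contributes $o(1)$ to the expectation. Hence $\lambda_0\le1/99+o(1)$. Since $\operatorname{Re}Y_0\le2$, we obtain in all cases
$$
|Y_0'|\le4/99+o(1).
$$

Finally, define
$$
\tilde\varphi(x)=\varphi(x)+\frac{\omega_0}{\gamma}\big(\Theta(0)-\Theta(x)+Y_0'x\big).
$$
This function has the jet $J_0$ at $x=0$. By (6.3) and (6.10), in $\Delta_4$ we have
$$
\psi(\cdot,\tilde\varphi)/\omega_0\ge\tfrac34-\tfrac{16}{99}-o(1)>0.
$$
By (6.2), (6.9) and $\omega_0\le r^2$, its $\zeta$-derivative has modulus at most $1/2+o(1)$ there. So $\tilde\varphi$ is a $4r$-graph for $J_0$, a contradiction. ∎

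## 7. A Hopf lemma for contact martingales

**Theorem 7.1.** *There is no contact martingale with $E\sup|p|^q<\infty$ for some $q>1$ and $p_\tau\in\mathbb R\nu(z_\tau)$ almost surely.*

Throughout this section, suppose that such a martingale exists. We may take $q\le2$.

Let $F\subset\partial D$ be the support of the law of $z_\tau$. Let $Z$ be the smallest closed set that contains the path of $z$ almost surely. A plurisubharmonic extension of $\operatorname{dist}(\cdot,F)|_{\partial D}$ is nonpositive along the path. Hence $Z\cap\partial D=F$.

Call $V=(\sigma,\dot p)$ a *contact vector* if $p\cdot\sigma=0$. In Itô's formula for $\Theta(z_t,p_t)$, only the values of $\partial\bar\partial\Theta$ on contact vectors occur.

Let $L=(\psi_{z^2},-\psi_{z^1})$, and let $\mathcal L$ be the Levi form of $-\psi$ on $L$. Let $X_1,X_2$ be the real and imaginary parts of the vector field $L$. A point $a\in\partial D$ has *finite type* if $X_{i_1}\cdots X_{i_k}\mathcal L(a)\ne0$ for some word of length $k\ge0$ [Ko]. This property does not depend on the defining function or on the holomorphic coordinates.

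**Lemma 7.1.** *No point of $F$ has finite type.*

*Proof.* Otherwise choose $a\in F$ and a word as above, with $k$ minimal over $F$. If $k=0$, put $\tilde\psi=\psi$.

If $k\ge1$, the map $m=(\psi,X_{i_2}\cdots X_{i_k}\mathcal L)$ vanishes on $F$. The complex gradients of its two components are independent at $a$, since $Lm_1=0$ and $Lm_2(a)\neq0$. Thus near $a$,
$$
\partial\bar\partial|m|^{5/4}\ge\big(c|m|^{-3/4}-C\big)|\sigma|^2.
$$
Regularizing $|m|$ as $(|m|^2+\varepsilon)^{1/2}$, we see that $|m|^{5/4}-|z|^2$ is plurisubharmonic near a small closed ball $\bar B$ centred at $a$.

Take $\kappa\ge0$ of small $C^2$ norm that vanishes near $a$ and is positive on $\partial B$. The function
$$
|m|^{5/4}-\kappa-C\psi^{3/4}
$$
is plurisubharmonic in $B\cap D$. For large $C$ it is nonpositive on $F$ and on $Z\cap\partial B$, because $Z\cap\partial D=F$. By optional stopping it is nonpositive on $Z\cap B$. So $|m|^2\le C\psi^{6/5}$ on $Z$ near $a$. Put $\tilde\psi=\psi-|m|^2$.

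In both cases, $\{\tilde\psi>0\}$ is strictly pseudoconvex at $a$ and contains $Z\cap D$ near $a$. Also $\tilde\psi$ agrees with $\psi$ to first order on $F$.

Use the jet coordinates of Section 6 near $(a,\pi^0(a))$. Let $Y=\tilde\psi_\zeta+\pi\tilde\psi_w$, and let $H>0$ be the Levi form of $-\tilde\psi$ on $(1,\pi)$. On a contact vector $V=(s,s\pi,\dot\pi)$,
$$
\partial\tilde\psi=sY,\qquad\partial\bar\partial\tilde\psi=-H|s|^2,\qquad\bar\partial Y=-H\bar s.
$$
Moreover $|V|^2$ is comparable to $|s|^2+|\partial Y|^2$. Consider $Q_b=|Y|^2/H+b\tilde\psi$, a dual form of the boundary barrier in [Z1]. It satisfies
$$
\begin{aligned}
\partial Q_b&=\bar Y\partial Y/H-(1-b)sY+O(|Y|^2|V|),\\
\partial\bar\partial Q_b&=|\partial Y|^2/H+(1-b)H|s|^2+O(|Y||V|^2).
\end{aligned}
$$
Where $\tilde\psi>0$, for $b=1$ and $b=1/2$, the Cauchy–Schwarz inequality gives
$$
|\partial Q_b|^2\le(2-b)Q_b\,\partial\bar\partial Q_b+CQ_b^{3/2}|V|^2.
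$$
Hence, in a small neighbourhood $\mathcal U$ of $(a,\pi^0(a))$,
$$
\partial\bar\partial\log Q_1\ge-CQ_1^{-1/2}|V|^2,\qquad\partial\bar\partial Q_{1/2}^{2/5}\ge c\,Q_1^{-3/5}|V|^2.
$$
After shrinking $\mathcal U$, the process $\log Q_1+Q_{1/2}^{2/5}$ is a local submartingale, bounded above, while $J_t\in\mathcal U$ and $t<\tau$. It therefore cannot tend to $-\infty$.

Since $a\in F$, there is a rational $t_0$ such that, with positive probability, $t_0<\tau$ and $J_t\in\mathcal U$ on $[t_0,\tau]$. On this event $Q_1\to0$, a contradiction. ∎

Fix $N\ge3$ and $z\in U'$. Since $\psi_w\ne0$, harmonic terms can be removed one degree at a time. This gives a polynomial $\varphi_z$ with bounded coefficients, $\varphi_z(0)=0$ and $\varphi_z'(0)=\pi^0(z)$, such that
$$
\psi\big(z+(x,\varphi_z(x))\big)=\psi(z)-P_z(x)+O(|x|^{N+1}). \tag{7.1}
$$
Here $P_z$ is a real polynomial of degree at most $N$ without harmonic terms.

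**Lemma 7.2.** *For $z\in Z\cap D\cap U'$ and $h=\psi(z)^{1/(N+1)}$, we have $\sup_{|x|\le h}|P_z|\le C_N\psi(z)$. Consequently, for every $\eta<1$,*
$$
\mathcal I:=|\mathcal L|+|L\mathcal L|\le C_\eta\psi^\eta\quad\text{on }Z. \tag{7.2}
$$

*Proof.* Suppose that $\varepsilon_j=\sup_{|x|\le h_j}|P_{z_j}|$ satisfies $\varepsilon_j/\psi(z_j)\to\infty$. Then $h_j\to0$ and $\varepsilon_j\to0$. Introduce the holomorphic coordinates
$$
(x,y)\mapsto z_j+\Big(h_jx,\ \varphi_{z_j}(h_jx)+\frac{\varepsilon_jy}{2\psi_w(z_j)}\Big).
$$
Along a subsequence, $\psi/\varepsilon_j\to\operatorname{Re}y-P(x)$ in $C^\infty_{loc}$, where $P\ne0$ is a polynomial without harmonic terms. Pseudoconvexity gives $\Delta P\ge0$, so $\Delta P>0$ almost everywhere. All points of the limit hypersurface have finite type. By Lemma 7.1, $F$ misses the closed unit bidisc for large $j$.

Restart the martingale when it enters a very small neighbourhood of $z_j$, conditioned on doing so. It must then leave the bidisc, and we stop it when it does. The process $\operatorname{Re}y_t-P(x_t)$ is a supermartingale that starts at $o(1)$ and stays above $-o(1)$. Hence its maximal modulus and $\int\Delta P\,d\langle x\rangle$ both tend to $0$ in probability.

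Since $x$ is a time-changed Wiener process, $\langle x\rangle\to0$ in probability. So $\sup|\operatorname{Re}y|\to0$, and then $\langle y\rangle=2\langle\operatorname{Re}y\rangle\to0$. This is incompatible with leaving the bidisc.

For (7.2), compute in coordinates in which the graph of $\varphi_z$ is an axis. There $\psi_x=\psi_{xx}=0$ at $z$, so $\mathcal I(z)$ is bounded by a constant times the coefficients of $P_z$ of degrees $2$ and $3$. These are $O(\psi^{1-3/(N+1)})$, and $N$ is arbitrary. ∎

Fix $1<q'<q$. For a small $\theta$ and a large compact $K\subset D$, chosen in that order, define
$$
\mathcal C=\{(z,p):z\in\bar D\setminus K,\ d(z,p)^{q'}<2\theta|p|^{q'}\},\qquad y=\frac{p\cdot L}{p\cdot\bar\nu}.
$$
We require $K$ to contain the set given by Lemma 5.1 for $q'$ and $\theta$. In each chart, $y$ equals $\pi-\pi^0$ times a smooth nonvanishing factor that is holomorphic in $\pi$. On $\mathcal C$, $|y|$ is small.

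For a stopping time $t$, let $\Pi_t$ be the conditional probability that $(z_s,p_s)\notin\mathcal C$ for some $s\in[t,\tau]$. Then $\Pi_t\ge E_t\Pi_{t'}$ whenever $t\le t'$.

**Lemma 7.3.** *Let $0<\alpha\le1/2$ and $0<\eta<1$. If $(z_t,p_t)\in\mathcal C$, then*
$$
|y_t|^\alpha\le C_\eta\psi(z_t)^{\alpha\eta}+C\Pi_t.
$$

*Proof.* Put $y_0=\pi-\pi^0$ and $L_0=\partial_\zeta+\pi^0\partial_w$. The function $\bar L_0\pi^0$ is a smooth multiple of $\mathcal L$. The component $\sigma$ of a contact vector is a multiple of $L_0+y_0\partial_w$. Therefore
$$
|\bar\partial y_0|\le C(|y_0|+\mathcal I)|\sigma|,\qquad|\partial\bar\partial y_0|\le C(|y_0|+\mathcal I)|\sigma|^2.
$$
Also $|\dot\pi|\le|\partial y_0|+C|\sigma|$. Thus on $\mathcal C\cap\{|y|>\mathcal I\}$,
$$
\partial\bar\partial\log|y|\ge-C|\sigma|^2-C|\sigma|\,\big|\partial\log|y|\big|.
$$
Let $\Theta=e^\chi|y|^\alpha$ and $b=\partial\log\Theta$. Then
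$$
\partial\bar\partial\Theta/\Theta\ge\partial\bar\partial\chi+|b|^2-C|\sigma|^2-C|\sigma|(|b|+|\partial\chi|).
$$
By (4.1), this is nonnegative if $M$ and $K$ are large, independently of $\alpha$.

Stop when $|y|\le\mathcal I$ or when the process leaves $\mathcal C$. One of these happens by time $\tau$, since $y_\tau=0$. The conclusion follows from (7.2) and the fact that $\psi^{\alpha\eta}(z_s)$ is a supermartingale. ∎

**Lemma 7.4.** *There is $\beta>0$ such that, if $t_k$ is the first time that $\psi(z_t)\le1/k$, then $\Pi_{t_k}=O(k^{-\beta})$ almost surely.*

*Proof.* Let $(z_t,p_t)\in\mathcal C$, and let $S$ be the subsequent exit time from $\mathcal C$. Let $R$ be the event that $z$ visits $K$ after $t$. Since $\psi^{3/4}(z_s)$ is a supermartingale, $P_t(R)\le C\psi(z_t)^{3/4}$.

On $\{S<\tau\}$ we have
$$
|p_S|^{q'}\le CE_S\big[\mathbf 1_R\sup|p|^{q'}\big].
$$
This is trivial if $z_S\in K$, and otherwise follows from Lemma 5.1 applied from time $S$. With $G_t=E_t\sup|p|^q$, Hölder's inequality gives
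$$
E_t\big[\mathbf 1_{S<\tau}|p_S|^{q'}\big]\le C\,G_t^{q'/q}\,\psi(z_t)^{\frac34(1-q'/q)}. \tag{7.3}
$$

For small $\theta$, the bounded function $\Theta=d^2/|p|^2+C|z|^2$ satisfies
$$
\partial\bar\partial\Theta\ge c\big(|\sigma|^2+|\dot p|^2/|p|^2\big)\quad\text{on }\mathcal C.
$$
Hence $|p|^{-\gamma}(1+\sup\Theta-\Theta)$ is plurisuperharmonic on $\mathcal C$ for some small $\gamma>0$. It follows that
$$
E_t|p_{S\wedge\tau}|^{-\gamma}\le C|p_t|^{-\gamma}. \tag{7.4}
$$

By Hölder's inequality, (7.3) and (7.4) bound $\Pi_t=P_t(S<\tau)$ by a fixed positive power of $\psi(z_t)$ times powers of $G_t$ and $1/|p_t|$. Almost surely, the last two quantities are bounded along $t_k$, and $(z_{t_k},p_{t_k})\in\mathcal C$ for large $k$. ∎

*Proof of Theorem 7.1.* We show that there is $C_1$ such that, for every small $\kappa>0$,
$$
\Pi_t\ge W_0^{C_1\kappa}\quad\text{whenever }W_0=\psi(z_t)>0\text{ is small in terms of }\kappa. \tag{7.5}
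$$
For $C_1\kappa<\beta$, this contradicts Lemma 7.4.

Choose a chart with $z_t\in U''$. Fix $r_1>0$ so small that $r_1\le c_0$ and $2r_1/c_0<\operatorname{dist}(U'',\partial U')$. By Lemma 4.1, $\partial D$ contains no analytic disc. By Montel's theorem and (6.1), $J_t$ therefore has no $r_1$-graph when $W_0$ is small.

Put $r_*=W_0^\kappa$. We claim that, with conditional probability at least $W_0^{C\kappa}$, the process reaches a stopping time $t'<\tau$ at which
$$
z_{t'}\in U',\qquad J_{t'}\text{ has no $r_*$-graph},\qquad W_0^5\le W:=\psi(z_{t'})\le W_0^{1/7}. \tag{7.6}
$$

If $J_t$ has no $r_*$-graph, take $t'=t$. Otherwise there is $r=2^jr_*<r_1$, with $j\ge0$, for which $J_t$ has an $r$-graph but no $2r$-graph. By (6.1), its height lies between $cW_0^3$ and $CW_0$.

Apply Lemma 6.2 successively at the scales $r,r/2,\dots,r_*/2$. There are at most $\kappa\log_2(1/W_0)+2$ steps. For small $\kappa$, all heights stay in $[W_0^4,W_0^{1/2}]$, so the hypotheses of the lemma persist. Together with (6.1), this proves the claim.

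Under (7.6) we have $r_*\le W^{\kappa/5}$. Take $N+1>5/\kappa$ in (7.1). By Lemma 7.2, $\psi=W(1+o(1))$ on the graph of $\varphi_{z_{t'}}$ over $|x|\le r_*$. If $r_*|\pi_{t'}-\pi^0|\le cW$, then adding $(\pi_{t'}-\pi^0)x$ to $\varphi_{z_{t'}}$ would produce an $r_*$-graph for $J_{t'}$.

So either $(z_{t'},p_{t'})\notin\mathcal C$, in which case $\Pi_{t'}=1$, or
$$
|y_{t'}|\ge cW/r_*\ge cW^{1-\kappa/5}.
$$
In the second case, apply Lemma 7.3 with $\alpha=\kappa$ and $\eta=1-\kappa/10$. For small $W_0$ it gives $\Pi_{t'}\ge cW^\kappa\ge cW_0^{5\kappa}$. Since $\Pi_t\ge E_t\Pi_{t'}$, (7.5) follows. ∎

## 8. Construction of quasiderivatives

For a conformal martingale $(z,p)$ in $\bar D\times\mathbb C^2$, put
$$
\mathcal E=d(z_\infty,p_\infty)+\Big\langle\int p\cdot dz\Big\rangle_\infty^{1/2}.
$$

**Lemma 8.1.** *Let $1<q<2$, and let $K_0\subset D$ be compact. There are $N$ and $\delta_0>0$ such that $\|p_\infty\|_q\le N\|\mathcal E\|_q$ whenever $z_0\in K_0$, $\psi(z_\infty)\le\delta_0$ and $E\sup|p|^q<\infty$.*

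*Proof.* Fix $1<q_1<q$. We claim that, for every compact $K\subset D$ and $\varepsilon>0$, there is $C_\varepsilon$ such that $\psi(z_\infty)\le1/C_\varepsilon$ implies
$$
\mathbf 1_K(z_t)|p_t|^{q_1}\le\varepsilon E_t|p_\infty|^{q_1}+C_\varepsilon E_t\mathcal E^{q_1}. \tag{8.1}
$$

Suppose not. Condition on the event where (8.1) fails, shift time, and divide $p$ by $|p_t|$. We obtain a sequence of conformal martingales with
$$
z_0\in K,\qquad|p_0|=1,\qquad E|p_\infty|^{q_1}\le1/\varepsilon,\qquad E\mathcal E^{q_1}\to0,\qquad\psi(z_\infty)\to0.
$$
Change time so that $\langle z\rangle_t+\langle p\rangle_t=t\wedge T$. The variables $T$ are tight by the Burkholder inequality. So the joint laws of the paths, their brackets and $T$ are tight.

A weak limit is a conformal martingale, constant after a finite time, with
$$
z_0\in K,\qquad|p_0|=1,\qquad E\sup|p|^{q_1}<\infty,\qquad z_\infty\in\partial D.
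$$
It also has $\mathcal E=0$. Indeed, the brackets are uniformly Lipschitz, so $\int p_j\bar p_k\,d\langle z^j,\bar z^k\rangle$ passes to the limit.

Let $\tau$ be its hitting time of $\partial D$. After $\tau$, the supermartingale $\psi^{3/4}(z_t)$ stays at $0$, and (5.2) with $M\to\infty$ shows that $z$ is constant. Thus $p_\tau=E_\tau p_\infty\in\mathbb R\nu(z_\tau)$. Also $p$ never vanishes, since points are polar for the planar Wiener process. This contradicts Theorem 7.1 and proves (8.1).

Now Lemma 5.1, with $K$ enlarged to contain $K_0$, gives
$$
E|p_\infty|^q\le CE\mathcal E^q+CE\sup_t\mathbf 1_K(z_t)|p_t|^q.
$$
Apply (8.1) to a compact neighbourhood of $K$ at rational times, and use Doob's inequality in $L^{q/q_1}$. The last term is then at most $C\varepsilon^{q/q_1}E|p_\infty|^q+C_\varepsilon'E\mathcal E^q$. Take $\varepsilon$ small. ∎

Let $B$ be a Wiener process in $\mathbb C^2$, with $d\langle B^j,\bar B^k\rangle=\delta_{jk}dt$ and its natural filtration. We decrease $\delta_0$ so that $|\nu|=1$ where $\psi\le\delta_0$.

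**Lemma 8.2.** *Let $2<s<\infty$. Suppose that $z_t=x+\int_0^t\sigma\,dB$ stays in $\bar D$, with $x\in K_0$ and $\psi(z_\infty)\le\delta_0(D,K_0,s)$. For each real $G\in L^s$ there are predictable processes $A$ (matrix-valued) and $\beta$ (vector-valued) such that*
$$
\operatorname{Re}\ \nu(z_\infty)\cdot\Big(\int_0^\infty A\,dB-\int_0^\infty\sigma\beta\,dt\Big)=G,
$$
$$
\Big\|\Big(\int_0^\infty(\|A\|^2+|\beta|^2)\,dt\Big)^{1/2}\Big\|_s\le N(D,K_0,s)\,\|G\|_s.
$$

*Proof.* Let $q=s/(s-1)$, and let $\lambda$ be a bounded real random variable. As in [V], decompose
$$
P_t=E_t[\lambda\nu(z_\infty)]=p_t+n_t,
$$
where $p-P_0$ is an integral with respect to $dB$ and $n$ is an integral with respect to $d\bar B$. Then $(z,p)$ is conformal and $d(z_\infty,p_\infty)\le|n_\infty|$. By Hölder's inequality, (5.2) and Doob's inequality,
$$
E\Big(\int|n|^2d\langle z\rangle\Big)^{q/2}\le\big(E\sup|n|^q\big)^{1-q/2}\Big(E\int|n|^qd\langle z\rangle\Big)^{q/2}\le CE|n_\infty|^q.
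$$
Lemma 8.1 and the Burkholder inequality now give
$$
\|\lambda\|_q\le N\Big(\|n_\infty\|_q+\Big\|\int P\cdot dz\Big\|_q\Big).
$$

By the Hahn–Banach theorem there are $X\in L^s(\mathbb C^2)$ and $Y\in L^s(\mathbb C)$, of norm at most $N\|G\|_s$, such that for all $\lambda$,
$$
E\lambda G=\operatorname{Re}E\Big[X\cdot n_\infty-Y\int P\cdot dz\Big].
$$
Let $\int A\,dB$ be the $dB$-part of the martingale representation of $X$. Let $\int\beta\cdot d\bar B$ be the $d\bar B$-part of that of $Y$. The Burkholder inequality gives the asserted bound. Moreover,
$$
E\,X\cdot n_\infty=E\,P_\infty\cdot\int A\,dB,\qquad E\,Y\int P\cdot dz=E\,P_\infty\cdot\int\sigma\beta\,dt.
$$
Since $P_\infty=\lambda\nu(z_\infty)$ and $\lambda$ is arbitrary, the equation follows. ∎

## 9. Proof of Theorem 2.2

Extend $g$ to $\bar D$. For small $\delta$, the domain $D_\delta=\{\psi>\delta\}$ is smooth and has the strictly plurisubharmonic defining function $\rho=\delta^{3/4}-\psi^{3/4}$. Let $u_\delta$ solve (MA) in $D_\delta$.

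By (F1), mollification and the continuity of $u$ on $\bar D$, it suffices to prove (2.1) for $u_\delta$, with $f\ge0$ and $g$ smooth on $\bar D_{\delta/2}$. Below, $N$ depends only on $D$ and $K$. The constants in $O(\cdot)$ may also depend on $\delta$, $f$ and $g$.

Fix $x\in K$, a unit vector $\xi$ and a small $\varepsilon>0$. Let $h=\pm\varepsilon$.

*Step 1: a nearly optimal process.* By (F4), let $U$ be the smooth solution in $D_\delta$ with $f$ replaced by $f+\varepsilon^3$. Then $U=u_\delta+O(\varepsilon^3)$. For every matrix $\sigma$,
$$
U_{j\bar k}(\sigma\sigma^*)^{jk}\ge2(\det U_{j\bar k})^{1/2}|\det\sigma|. \tag{9.1}
$$
Equality holds for a smooth positive Hermitian field $\sigma(z)$ with $\|\sigma\|=1$.

Let $z_t$ solve $dz=\sigma(z)dB$, $z_0=x$, and stop it on $\partial D_\delta$. Set $\sigma_t=\sigma(z_t)$ before the exit and $\sigma_t=0$ afterwards. Itô's formula gives
$$
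u_\delta(x)=EI_0+O(\varepsilon^3),\qquad I_0=g(z_\infty)-2\int_0^\infty f(z_t)\det\sigma_t\,dt. \tag{9.2}
$$

For a large $\Lambda$ independent of $\varepsilon$, the function $g+\Lambda\rho$ is a subsolution in $D_{\delta/2}$ with $f+1$ in place of $f$, and $g-\Lambda\rho$ is superharmonic. Hence $|U-g|\le\Lambda|\rho|$.

Let $\tilde U$ be a regularized maximum of $U-\varepsilon^3$ and $g+\Lambda\rho$, extended by the latter function outside $D_\delta$. It is a smooth subsolution in $D_{\delta/2}$, and
$$
|\tilde U-g|\le\Lambda|\rho|+O(\varepsilon^3)\ \text{ in }D_{\delta/2},\qquad\tilde U\ge u_\delta-O(\varepsilon^3)\ \text{ in }D_\delta. \tag{9.3}
$$

*Step 2: the quasiderivatives.* Define
$$
\xi_t=\xi+\int_0^tA\,dB-\int_0^t\sigma\beta\,ds,\qquad\eta_t=\int_0^t\hat A\,dB-\int_0^t(\sigma\hat\beta+A\beta)\,ds.
$$
Apply Lemma 8.2 with $s=100$ to choose $(A,\beta)$, and then with $s=40$ to choose $(\hat A,\hat\beta)$, so that at $z_\infty$,
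$$
\psi_{(\xi_\infty)}=0,\qquad\psi_{(\eta_\infty)}+\tfrac12\psi_{(\xi_\infty)(\xi_\infty)}=0. \tag{9.4}
$$
Let $\Xi_t$ be the sum of
$$
1+\int_0^t\big(\|\sigma\|^2+\|A\|^2+\|\hat A\|^2+|\beta|^2+|\hat\beta|^2\big)ds
$$
and the running maxima of the moduli of $\int A\,dB$, $\int\hat A\,dB$, $\int\bar\beta\cdot dB$ and $\int\bar{\hat\beta}\cdot dB$. Then $\Xi=\Xi_\infty$ satisfies $E\,\Xi^{20}\le N$.

*Step 3: the perturbed process.* Put $\sigma^h=\sigma+hA+h^2\hat A$ and $\beta^h=h\beta+h^2\hat\beta$. Define
$$
z^h_t=x+h\xi+\int_0^t\sigma^h(dB-\beta^hds),\qquad R^h_t=\exp\Big(2\operatorname{Re}\int_0^t\bar\beta^h\cdot dB-\int_0^t|\beta^h|^2ds\Big).
$$
Then
$$
|z^h_t-z_t-h\xi_t-h^2\eta_t|\le C\varepsilon^3\Xi_t. \tag{9.5}
$$
Let $\vartheta$ be the first time that $\Xi_t=\varepsilon^{-1/2}$. Up to $\vartheta$, both $|z^h-z|$ and $|\log R^h|$ are at most $C\varepsilon^{1/2}$. In particular, $z^h$ stays in $D_{\delta/2}$.

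By Girsanov's theorem, under the measure $R^h_\vartheta\,dP$ the stopped process $z^h$ is a conformal martingale with diffusion matrix $\sigma^h$. Itô's formula and (9.1) for $\tilde U$ give
$$
\tilde U(x+h\xi)\le E\,R^h_\vartheta\Big[\tilde U(z^h_\vartheta)-2\int_0^\vartheta f(z^h_t)\operatorname{Re}\det\sigma^h_t\,dt\Big]. \tag{9.6}
$$

The event $\{\vartheta<\infty\}$ has probability at most $N\varepsilon^{10}$, so it contributes $O(\varepsilon^3)$. On its complement, (9.4) and (9.5) give $|\psi(z^h_\infty)-\delta|\le C\varepsilon^3\Xi^3$. By (9.3), we may therefore replace $\tilde U(z^h_\infty)$ by $g(z^h_\infty)$ at a cost $O(\varepsilon^3)$.

Since $n=2$, the function $\operatorname{Re}\det\sigma$ is a quadratic form in $\sigma$. By Taylor's formula, on $\{\vartheta=\infty\}$ the resulting integrand in (9.6) differs from $I_0+hI_1$ by at most $C(|f|_2+|g|_2)h^2\Xi^4$. Here $|\cdot|_j$ denotes the $C^j$ norm. The random variable $I_1$ is the same for $h=\varepsilon$ and $h=-\varepsilon$, and
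$$
|I_1|\le C(|f|_1+|g|_1)\,\Xi^2.
$$
Together with (9.2) and (9.3), this yields
$$
u_\delta(x+h\xi)\le u_\delta(x)+h\,EI_1+N(|f|_2+|g|_2)h^2+O(\varepsilon^3). \tag{9.7}
$$

*Step 4: conclusion.* Let $\varepsilon\downarrow0$ in (9.7), with $\delta$, $f$ and $g$ fixed. At every $x\in K$ and in every direction, the upper Dini derivative of $u_\delta$ is at most $N(|f|_1+|g|_1)$. Since $K$ is arbitrary, this proves (2.1) for $k=0$.

Adding (9.7) for the two signs of $h$ gives
$$
\limsup_{\varepsilon\downarrow0}\frac{u_\delta(x+\varepsilon\xi)-2u_\delta(x)+u_\delta(x-\varepsilon\xi)}{\varepsilon^2}\le N(|f|_2+|g|_2)=:N_2.
$$
By Schwarz's theorem on second symmetric derivatives, $u_\delta-N_2|z|^2/2$ is concave on balls in $K$. So the real Hessian of $u_\delta$ is at most $N_2$. As $u_\delta$ is subharmonic in $\mathbb R^4$, the Hessian is also at least $-3N_2$. This proves (2.1) for $k=1$.

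Finally, let $f,g\in C^{1,\alpha}$, and let $x$ be a small vector. Extend the data, mollify them at scale $|x|$, and add $C|x|^{1+\alpha}$ to $f$ to keep it nonnegative. The new data are within $C|x|^{1+\alpha}$ of the old ones and have $C^2$ norms at most $C|x|^{\alpha-1}$. By (F1) and (2.1),
$$
|u(z+x)-2u(z)+u(z-x)|\le C|x|^{1+\alpha}
$$
locally uniformly in $z$. Hence $u\in C^{1,\alpha}_{loc}(D)$. ∎
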